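# Sharp Order Barriers for Function and First-Derivative Queries, and the Threshold Cost of a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic memoryless methods that approximate a simple zero of a real analytic function from at most $a\ge1$ values of the function and $b$ values of its first derivative. The nodes are chosen adaptively and the rules are arbitrary. The Kung–Traub conjecture, proved in 2026, bounds the local order of these methods by $2^{a+b-1}$. We prove that, for $b\ge2$, the order is at most $2^{a+b-1}(7/8)^{b-2}$, and that this number is the supremum of the attainable orders whenever $a\ge2b-3$. In particular, the Kung–Traub bound cannot be reached when three or more of the evaluations are first derivatives. We then assign cost $1$ to a function value and cost $\theta$ to a derivative value. We prove that the supremum of the efficiency indices in this class exceeds $2$ if and only if $\theta<\log_2(7/4)=0.807\ldots$. Finally, for $b\ge a$, we determine the $a$-th root of the maximal order up to an absolute constant factor.

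## 1. Introduction

An iteration for solving $f(t)=0$ commonly uses two kinds of data, values of $f$ and values of $f'$. Their costs may differ considerably, as when $f$ is defined by an integral. To decide how the effort should be divided, we need the greatest order compatible with a prescribed number of evaluations of each kind.

For the total count $n$, the answer is known. Kung and Traub [9] constructed memoryless methods of order $2^{n-1}$ and conjectured that this order is maximal. Woźniakowski [12] proved the bound for Hermite information, and Wasilkowski [11] obtained further cases. Colbrook [7] proved the conjecture for arbitrary rules; see also Castro Marín [4].

Much less is known about the separate counts. Jarratt [8] attained order four with one value of $f$ and two of $f'$. Brent [1] attained order $2b$ with one value of $f$ and $b$ of $f'$, and Meersman [10] studied the optimal use of such information. For $a$ values and $b\ge1$ derivatives, Castro Marín [5] proved the bound $2^{a-s+1}3^{s-1}$, where $s=\min\{a,b\}$, provided that every derivative node is also a function node. Without this pairing, the bound in [5] is $2^{a+b-1}$, and its attainability for a given pair $(a,b)$ is left undecided.

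We work in the query model of [6], which keeps a separate count for each derivative order. We consider the orders zero and one. By [6, Section 8], these are exactly the orders whose queries can be simulated at unit cost under every smooth change of variables.

Let $M(a,b)$ be the supremum of the local orders of deterministic memoryless methods using at most $a$ values and $b$ first derivatives. For $a\ge1$ and $b\ge2$, we prove that

$$M(a,b)\le 2^{a+b-1}\left(\frac78\right)^{b-2},$$

with equality when $a\ge2b-3$. In this range, an additional value multiplies the maximal order by $2$, whereas an additional derivative multiplies it by $7/4$. Consequently, first derivatives raise the best efficiency index above $2$ exactly when their relative cost is less than $\log_2(7/4)$.

The number seven appears in the following computation. Starting with error $\varepsilon$, we evaluate $f$ and $f'$ and obtain a point with error $O(\varepsilon^2)$. There we evaluate only $f'$, which yields a point with error $O(\varepsilon^3)$. We evaluate $f$ at this last point. The derivative now acts as an additional interpolation node, and the resulting exponent is $1+1+2+3=7$.

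The main difficulty is to show that no other placement does better. A single derivative query can double the order, as it does in Jarratt's method, so the bound cannot be proved by following the error alone. We follow three exponents that measure the remaining uncertainty in $f$ and its derivatives at the root. We prove that they stay in a convex region which is dilated by $2$ at a value query and by $7/4$ at a derivative query.

Two ingredients have direct precedents. The selection of the root away from zeros of Wronskians is taken from [7, 5]. The passage to a single analytic function preserving all earlier responses goes back to Brent, Winograd, and Wolfe [2], and is also used in [7, 5]. The estimates for unpaired derivatives, the invariant region, and the matching family of methods are the contributions of this work.

We first state the model and the main theorem. We then establish the polynomial estimates, construct unfavorable executions, and prove the barrier. The last sections contain the matching methods and the consequences for efficiency.

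## 2. Query Model and Maximal Order

**Definition 2.1 (Method with budget $(a,b)$).** A *query* is a pair $(\zeta,r)\in\mathbb R\times\{0,1\}$, and its *response* is $f^{(r)}(\zeta)$. It is a *value query* if $r=0$ and a *derivative query* if $r=1$.

A *method* $T$ consists of partial rules, independent of $f$, that assign either a query or a real output to a starting point $x_0$ and the responses already received. No regularity of these rules is assumed. An execution is *valid* if its rules are defined, its nodes belong to the domain of $f$, and it ends with an output $T_f(x_0)$. The method has *budget* $(a,b)$ if every valid execution contains at most $a$ value queries and at most $b$ derivative queries.

**Definition 2.2 (Local order).** As in [6], let $\mathcal D$ be the class of real analytic functions on open intervals that have a zero $\alpha_f$ and a nowhere vanishing derivative. A method has *order at least* $\tau$ if, for every $f\in\mathcal D$, its execution is valid for all $x_0\ne\alpha_f$ sufficiently close to $\alpha_f$, and

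$$|T_f(x_0)-\alpha_f|=O(|x_0-\alpha_f|^\tau)\qquad(x_0\to\alpha_f).$$

The constant may depend on $f$. The *maximal order* $M(a,b)$ is the supremum of these exponents over all methods with budget $(a,b)$.

**Theorem 2.3 (Maximal order with prescribed counts).** *For all integers $a\ge1$ and $b\ge2$,*

$$M(a,b)\le 2^{a+b-1}\left(\frac78\right)^{b-2}.\tag{2.1}$$

*Equality holds if $a\ge2b-3$.*

The inequality is proved in Section 5 and the equality in Section 6.

**Example 2.4 (Comparison with earlier bounds).**

| $(a,b)$ | Bound for paired queries [5] | $M(a,b)$ | Kung–Traub bound |
|---|---|---|---|
| $(3,3)$ | 18 | 28 | 32 |
| $(4,3)$ | 36 | 56 | 64 |
| $(5,4)$ | 108 | 196 | 256 |

## 3. Polynomial Estimates at Infinitesimal Scales

### 3.1. Conventions

To compare orders of magnitude without repeatedly extracting subsequences, we use an ultrapower $K$ of $\mathbb R$; see [3]. Its elements are real sequences, identified when they agree on a set of a fixed nonprincipal ultrafilter. It is an ordered field. Finitely many equalities and inequalities that hold in $K$ hold simultaneously at infinitely many indices of the representing sequences.

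Let $\mathcal O$ be the ring of elements bounded in absolute value by a real number. Each $c\in\mathcal O$ is infinitely close to a unique real number, its *residue*. Let $v$ be the associated valuation, so that $v(c)\ge v(c')$ means $c\in c'\mathcal O$. Its value group is an ordered vector space over $\mathbb Q$. We fix a positive infinitesimal $\varepsilon$ and write $q$ for $q\,v(\varepsilon)$ when $q\in\mathbb Q$. Thus, $v(c)\ge q$ means $c=O(\varepsilon^q)$.

For $\alpha\in\mathcal O$ and $\rho\ge0$, the set $\{t:v(t-\alpha)\ge\rho\}$ is a *disc of depth* $\rho$. The relation $v(t-t')>\rho$ divides it into *classes*, which are indexed by $\mathbb R$. For a polynomial $h=\sum_i\gamma_i(t-\alpha)^i$, put

$$v_\rho(h)=\min_i\{v(\gamma_i)+i\rho\}.$$

This quantity does not depend on the center chosen in the disc. We call $h$ *integral* if $v_0(h)\ge0$. The *reduction* of $h\ne0$ at depth $\rho$ is the real polynomial obtained by taking residues in $h(\alpha+rs)/c$, where $v(r)=\rho$ and $v(c)=v_\rho(h)$.

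For a finite-dimensional space $W\subset K[t]$, we define its *weights* at $\alpha$ by

$$w_i(W)=\min\{v(h^{(i)}(\alpha)):h\in W\text{ is integral and divisible by }(t-\alpha)^i\}.$$

When $W$ consists of the perturbations preserving a record, $w_0(W)$ measures how far the root can still be moved.

### 3.2. Frames and a Single Linear Condition

**Definition 3.1 (Frame).** A *frame of depth $\rho$ at $\alpha$* in $W$ is a list of integral elements

$$h_i=c_i(t-\alpha)^iu_i\in W,\qquad 0\le i\le N,$$

such that $c_i\ne0$, $u_i(\alpha)=1$, $v_\rho(u_i)=0$, and the sequence $\sigma_i=v(c_i)+i\rho$ is nondecreasing. The frame is *complete* if it is an $\mathcal O$-basis of the integral elements of $W$. In that case, $w_i(W)=v(c_i)$.

**Lemma 3.2 (Existence of complete frames).** *Fix $W$ and a disc of depth $\rho$. For every $\alpha$ in this disc outside finitely many classes, $W$ has a complete frame of depth $\rho$ at $\alpha$. The numbers $\sigma_i$ are independent of $\alpha$.*

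*Proof.* Gaussian elimination with pivots of least valuation gives an $\mathcal O$-basis of the integral elements. Express this basis in the scaled variable $s$ of the disc. Choose a coefficient of least valuation among all its elements, eliminate that coefficient from the other elements, and repeat with those elements. All multipliers lie in $\mathcal O$. We obtain a basis $g_0,g_1,\ldots$ whose reductions are linearly independent and for which $\sigma_i=v_\rho(g_i)$ is nondecreasing.

The Wronskian of the reductions of $g_0,\ldots,g_i$ is a nonzero real polynomial for each $i$. Exclude the classes corresponding to the zeros of these Wronskians, and take $\alpha$ in another class.

Choose $d_i$ with $v(d_i)=\sigma_i$. The matrix of scaled Taylor coefficients of the $g_i/d_i$ at $\alpha$ has leading principal minors that are units of $\mathcal O$. Hence, adding to $g_i/d_i$ an $\mathcal O$-combination of its predecessors makes it vanish to order exactly $i$, with a unit as its first nonzero scaled coefficient. Multiply the result by $d_i$. Since $d_i/d_l\in\mathcal O$ for $l<i$, these polynomials form the required basis. ∎

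**Lemma 3.3 (Effect of one condition).** *Let $W'\subset W$ have codimension at most one. Suppose that $W$ and $W'$ have complete frames at $\alpha$ of depths $\pi$ and $\rho\ge\pi$, respectively. Then, for $i+1<\dim W$,*

$$w_i(W')\le w_{i+1}(W)+\rho.$$

*Proof.* For either frame, we have

$$v_0\Bigl(\sum_l\gamma_lh_l\Bigr)=\min_l v(\gamma_l),\qquad v_\rho\Bigl(\sum_l\gamma_lh_l\Bigr)=\min_l\{v(\gamma_l)+w_l+l\rho\}.$$

The second identity holds because the reductions vanish to distinct orders. Moreover, $w_l+l\rho$ is nondecreasing in $l$.

Thus, $v_\rho-v_0\le w_{i+1}(W)+(i+1)\rho$ on the span of the first $i+2$ elements of the frame of $W$. Likewise, $v_\rho-v_0\ge w_i(W')+i\rho$ on the span of the elements of index at least $i$ in the frame of $W'$. The latter span has codimension at most $i+1$ in $W$, so the two spans share a nonzero element. ∎

### 3.3. One Value and Several Derivatives

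For a real polynomial $\omega$, define

$$\mu_m=\int_0^1s^m\omega(s)\,ds,\qquad E=\{m\in\mathbb N_0:\mu_m=0\},\qquad e_i=\min\{e\in\mathbb N_0:i+e\notin E\}.$$

The set $E$ will record the cancellations obtained by placing derivative nodes as in a Gaussian quadrature.

**Lemma 3.4 (Vanishing moments).** *If $\omega\ne0$ has $d$ nonzero roots, counted with multiplicity, then $|E|\le d$. If one of these roots is $1$ or is transcendental, then $|E|\le d-1$.*

*Proof.* Write $\omega=s^g\sum_{l=0}^d\gamma_ls^l$. Then

$$\mu_m=\sum_{l=0}^d\frac{\gamma_l}{m+g+l+1}=\frac{Q(m)}{\prod_{l=0}^d(m+g+l+1)}.$$

Here $Q\ne0$ has degree at most $d$, and its coefficient of degree $d$ is $\omega(1)$. This proves the first assertion. If $|E|=d$, then $\omega(1)\ne0$ and $Q/\omega(1)$ has rational coefficients. By partial fractions, every $\gamma_l/\omega(1)$ is rational, so the roots of $\omega$ are algebraic. ∎

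**Lemma 3.5 (Conditions inside a frame).** *Suppose that $W$ has a frame $h_0,\ldots,h_N$ of depth $\rho$ at $\alpha$. Let $j\ge0$ and $N\ge2j+2$, and assume that $v(c_l)\le\lambda$ for $j<l\le N$. Let $t_1,\ldots,t_j\ne\alpha$ be points, not necessarily distinct, with $q_l=v(t_l-\alpha)>\rho$. Below, $1\le i\le N-2j-1$.*

*(a) The space $W'=\{h\in W:h'(t_1)=\cdots=h'(t_j)=0\}$ satisfies*

$$w_0\le\sigma_j,\qquad w_i\le\lambda+\sum_lq_l.$$

*(b) Let $\zeta\ne\alpha$ satisfy $p=v(\zeta-\alpha)>\rho$. Let $\omega$ be the monic polynomial whose roots are the residues of $(t_l-\alpha)/(\zeta-\alpha)$ for those $l$ with $q_l\ge p$. Put $L=\lambda+p+\sum_lq_l$. Then $W''=\{h\in W':h(\zeta)=0\}$ satisfies*

$$w_0\le\lambda+p+\sum_l\min\{q_l,p\}+e_0p,\tag{3.1}$$

$$w_i\le L+e_ip,\qquad w_0+w_1\le2L+e_1p.\tag{3.2}$$

*Moreover, $|E|\le\#\{l:q_l=p\}$.*

*Proof.* The last assertion follows from Lemma 3.4. Translate so that $\alpha=0$, and put $\Pi(t)=\prod_l(t-t_l)$.

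**1. Polynomials satisfying the derivative conditions.** Choose $r$ with $v(r)=\rho$, and write $s=t/r$ and $\psi_l=h_l/(c_lr^l)$. As a polynomial in $s$, $\psi_l$ has coefficients in $\mathcal O$ and lowest term $s^l$. Also, $v_0(\psi_l)\ge-\sigma_l$.

Let $0\le m\le N-j-1$. The monic polynomial $s^m\prod_l(s-t_l/r)$ has residue $s^{m+j}$. The remainders of $d\psi_l/ds$, $1\le l\le m+j$, modulo this polynomial form a matrix whose residue is triangular and invertible. The remainder of $d\psi_{m+j+1}/ds$ has residue zero. We can therefore cancel it by adding to $\psi_{m+j+1}$ a combination of $\psi_1,\ldots,\psi_{m+j}$ with infinitesimal coefficients. Multiplying by $r^{m+j+1}$ and by a unit, we obtain $F_m\in W'$ with

$$F_m(0)=0,\quad F_m'=t^m\Pi U_m,\quad U_m(0)=1,\quad v_\rho(U_m)=0,\quad v_0(F_m)\ge-\lambda.$$

Similarly, adding to $\psi_0$ an $\mathcal O$-combination of $\psi_1,\ldots,\psi_j$ gives $F_*\in W'$ with

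$$F_*(0)=1,\qquad v_\rho(F_*)=0,\qquad v_0(F_*)\ge-\sigma_j\ge-\lambda-(j+1)\rho.$$

Integral multiples of $F_*$ and $F_{i-1}$ prove (a).

**2. The weight $w_0$.** There is $\kappa\in K$ with $v(\kappa)=\sum_l\min\{q_l,p\}$ such that $\Pi(\zeta s)/\kappa$ has residue $\omega(s)$. Since $p>\rho$, both $F_*(\zeta)$ and $U_m(\zeta s)$ have residue $1$. Integration gives

$$F_m(\zeta)=\kappa\zeta^{m+1}(\mu_m+\text{an infinitesimal}).\tag{3.3}$$

In particular, $v(F_m(\zeta))\ge(j+1)\rho$. Hence

$$\widetilde F_m=F_m-\frac{F_m(\zeta)}{F_*(\zeta)}F_*$$

belongs to $W''$ and satisfies $v_0(\widetilde F_m)\ge-\lambda$. Evaluating $\widetilde F_{e_0}$ at zero proves (3.1).

**3. The remaining weights.** For $m=i+e_i$, consider

$$\frac{F_m(\zeta)F_{i-1}-F_{i-1}(\zeta)F_m}{\kappa\zeta^i}\in W''.$$

By (3.3), this polynomial has $v_0\ge-\lambda$. It is divisible by $t^i$, and its $i$-th derivative at zero has valuation $(e_i+1)p+\sum_lq_l$. This proves the first inequality in (3.2).

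For any two integral elements of $W''$, the valuation of their Wronskian at zero is at least $w_0+w_1$. Indeed, one of them can be made to vanish at zero by subtracting an $\mathcal O$-multiple of the other. For $m=1+e_1$, the Wronskian of $\widetilde F_0$ and $\widetilde F_m$ at zero equals $\Pi(0)F_m(\zeta)/F_*(\zeta)$. Therefore,

$$w_0+w_1\le2\lambda+\sum_lq_l+v(\kappa)+(e_1+2)p\le2L+e_1p.\qquad∎$$

## 4. Construction of Unfavorable Executions

Fix a method $T$ with budget $(a,b)$, where $a+b\ge1$. Whenever a rule is undefined or requests a query exceeding the budget, replace its decision by the output zero. This preserves every valid execution. The resulting total rules extend to $K$ by acting on representing sequences, since the type of each decision is constant on a set of the ultrafilter.

### 4.1. One Execution

Let $f_0$ be a real polynomial with a real zero $\alpha_0$, and let $S\subset\mathbb R\setminus\{\alpha_0\}$ be finite. Define

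$$\Omega(t)=\prod_{s\in S}(t-s)^2,\qquad W_0=\{\Omega g:g\in K[t],\ \deg g\le6(a+b)+3\}.$$

At every $\alpha$ infinitely close to $\alpha_0$, the polynomials $\Omega\cdot(t-\alpha)^i$ form a complete frame of $W_0$ of depth zero, with zero weights.

For an execution with queries $(\zeta_k,r_k)$, $1\le k\le n$, and a point $\alpha$, we write

$$W_k=\{h\in W_0:h^{(r_l)}(\zeta_l)=0\text{ for }l\le k\},\qquad w_{k,i}=w_i(W_k),$$

$$X_0=1,\qquad X_k=\max\{X_{k-1},w_{k,0}\}.$$

We denote the output by $\zeta_{n+1}$.

**Proposition 4.1 (Unfavorable execution).** *For every real $\eta>0$, there are $f\in f_0+W_0$ and a zero $\alpha$ of $f$ such that the coefficients of $f-f_0$ have absolute value less than $\eta$ and the execution on $f$ from $\alpha_0$ has the following properties.*

*(a) $v(\alpha-\alpha_0)=1$, and $v(\zeta_k-\alpha)\le X_{k-1}$ for $1\le k\le n+1$.*

*(b) For $1\le k\le n$, the space $W_k$ has a complete frame of depth $X_{k-1}$ at $\alpha$.*

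*(c) If $X_{k-1}=v(\zeta_k-\alpha)=1$, the residue of $(\alpha_0-\alpha)/(\zeta_k-\alpha)$ is $1$ or is transcendental.*

*Proof.* **1. Excluded classes.** Suppose that $k$ responses have been supplied from an integral polynomial $f_k$ with zero $\alpha_k$. Compute $X_k$ at $\alpha_k$, and let $D_k$ be the disc of depth $X_k$ about $\alpha_k$. The next decision is already determined.

Exclude the classes of $D_k$ containing $\zeta_{k+1}$ or $\alpha_0$. If the decision is a query, also exclude the exceptional classes of Lemma 3.2 for $W_{k+1}$. If $X_k=1$, exclude the classes violating (c) for $\zeta_{k+1}$. There are only countably many of these, because the residue in (c) is either $1$ or a nonconstant fractional linear function of the class of $\alpha$. Retain all earlier exclusions made in the same disc.

**2. Displacement of the root.** Choose $r$ with $v(r)=X_k$. Put $\alpha_{k+1}=\alpha_k+\xi r$, where $\xi$ is a small real number for which the excluded classes are avoided. There is an integral $h\in W_k$ with $v(h(\alpha_k))\le X_k$. Since $f_k$ and $h$ are integral, there is a real $C$, independent of small $\xi$, such that

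$$|f_k(\alpha_{k+1})|+|h(\alpha_{k+1})-h(\alpha_k)|\le C|\xi|\,|h(\alpha_k)|.$$

Thus,

$$f_{k+1}=f_k-\frac{f_k(\alpha_{k+1})}{h(\alpha_{k+1})}h$$

vanishes at $\alpha_{k+1}$ and preserves the first $k$ responses. For small $\xi$, its coefficients differ from those of $f_k$ by less than $\eta/(a+b+1)$. We answer the next query, if there is one, from $f_{k+1}$.

**3. Preservation of the exclusions.** Take $f=f_{n+1}$ and $\alpha=\alpha_{n+1}$. A later displacement either takes place in the same disc $D_k$ and respects its exclusions, or remains within one class of $D_k$. Hence $\alpha$ avoids every excluded class. By Lemma 3.2, the weights of $W_k$ at $\alpha$ equal those at $\alpha_k$. This proves (a)–(c). ∎

We call these executions *unfavorable*. The *depth* of query $k$ is

$$p_k=\max\{0,v(\zeta_k-\alpha)\}\le X_{k-1}.$$

**Lemma 4.2 (Doubling the outer derivative nodes).** *Consider the first $k$ queries of an unfavorable execution. For $\rho\ge0$, put*

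$$\lambda=\sum_{p_l\le\rho}(1+r_l)p_l,\qquad L=\lambda+\sum_{p_l>\rho}p_l.$$

*(a) If no value query has depth greater than $\rho$, then*

$$w_{k,0}\le\lambda+\rho\,\#\{l:p_l>\rho\},\qquad w_{k,i}\le L\quad(0\le i\le2n+2).$$

*(b) If exactly one value query has depth greater than $\rho$, then (3.1) and (3.2) hold for $W_k$ and $i\le2n+2$, with these numbers $\lambda,L$ and with the queries of depth greater than $\rho$.*

*Proof.* Put $R_l=t-\zeta_l$ if $p_l>0$, and $R_l=(t-\zeta_l)/(\alpha-\zeta_l)$ otherwise. The polynomials

$$(t-\alpha)^i\,\Omega\prod_{p_l\le\rho}R_l^{1+r_l},\qquad 0\le i\le4n+3,$$

belong to $W_0$ and satisfy the conditions of depth at most $\rho$. They form a frame of depth $\rho$ with $v(c_i)=\lambda$. Apply Lemma 3.5 to the remaining conditions. ∎

### 4.2. Passage to a Single Entire Function

**Proposition 4.3 (Transfer to local order).** *Let $B\ge1$ be rational. If $X_n\le B$ in every unfavorable execution of $T$, then $T$ does not have order at least $\tau$ for any $\tau>B$.*

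*Proof.* **1. One real perturbation.** Fix a rational $\tau'\in(B,\tau)$. In an unfavorable execution,

$$|\zeta_{n+1}-\alpha|>|\alpha-\alpha_0|^{\tau'}>0.$$

Choosing a suitable index of the representing sequences, we obtain a real polynomial and a real zero with this property. The perturbation and the displacement of the zero can be made arbitrarily small. The perturbation is divisible by $\Omega$, and the new zero is neither in $S$ nor a node of the execution.

**2. Iteration.** Start with the polynomial $P_0(t)=t$ and its zero $s_0=0$. Apply Step 1 repeatedly, taking for $S$ the set of nodes of all previous executions. We obtain polynomials $P_m$ with zeros $s_m$. Writing $\varepsilon_m=|s_m-s_{m-1}|>0$, we arrange that

$$|T_{P_m}(s_{m-1})-s_m|>\varepsilon_m^{\tau'},\qquad \varepsilon_1<\tfrac14,\qquad \varepsilon_{m+1}\le\tfrac14\varepsilon_m^{\tau'}.$$

We also require $P_m-P_{m-1}$ and its derivative to be bounded by $2^{-m-1}$ on the complex disc $|t|\le m$.

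**3. The limit.** The polynomials converge to an entire function $f$, with $f'\ge1/2$ on $(-1,1)$. The points $s_m$ converge to a zero $\alpha\in(-1,1)$ of $f$, and $|s_m-\alpha|\le\varepsilon_m^{\tau'}/3$. All responses of the selected executions are preserved. Therefore,

$$0<|s_{m-1}-\alpha|\le2\varepsilon_m,\qquad |T_f(s_{m-1})-\alpha|\ge\tfrac23\varepsilon_m^{\tau'}.$$

The restriction of $f$ to $(-1,1)$ belongs to $\mathcal D$ and excludes order $\tau$. ∎

## 5. The Order Barrier

### 5.1. Three Exponents

Fix an unfavorable execution. Its *state* at index $k$ is the triple $(X_k,Y_k,Z_k)$, where

$$Y_k=X_k+w_{k,1},\qquad Z_k=\max\Bigl\{p_1+\cdots+p_k,\ \max_{2\le i\le2(n-k)+2}w_{k,i}\Bigr\}.$$

Lemma 3.3 gives $w_{k+1,i}\le X_k+w_{k,i+1}$. Consequently, for either kind of query,

$$X_{k+1}\le Y_k,\qquad w_{k+1,1}\le X_k+Z_k,\qquad Z_{k+1}\le X_k+Z_k.\tag{5.1}$$

The initial state is $(1,1,0)$. Thus, the state at index $k\ge1$ is bounded componentwise by $2^{k-1}(1,2,1)$, which recovers the Kung–Traub bound for these methods.

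We call a nonnegative triple $(x,y,z)$ *admissible* if

$$x,z\le\tfrac87,\qquad y\le2,\qquad x+z\le2,\qquad x+y\le3.$$

Every admissible triple satisfies

$$z+mx\le2+\tfrac87(m-1)\quad(m\ge1),\qquad 3x+y+2z\le7.\tag{5.2}$$

Let $a_k$ and $b_k$ count the value and derivative queries among the first $k$, and define

$$G_k=\tfrac47\,2^{a_k}\bigl(\tfrac74\bigr)^{b_k}.$$

### 5.2. Invariance of the Admissible Region

**Proposition 5.1 (Invariant region).** *For $1\le k\le n$, the triple $(X_k,Y_k,Z_k)/G_k$ is admissible.*

*Proof.* The assertion holds at index one, since $G_1\ge1$. Suppose that it holds at all positive indices less than $\nu$. We use primes for quantities at index $\nu$. By (5.1),

$$X',\ w_1',\ Z'\le2G_{\nu-1}.$$

If query $\nu$ is a value query, then $G'=2G_{\nu-1}$ and the assertion follows. Assume from now on that it is a derivative query. Then $X',w_1',Z'\le\frac87G'$, and it remains to prove

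$$Y'\le2G',\qquad X'+Z'\le2G',\qquad X'+Y'\le3G'.\tag{5.3}$$

**1. Two sufficient conditions.** Since $X_{\nu-1}\le\frac{32}{49}G'$, the condition

$$w_0'\le\tfrac67G'\tag{A}$$

implies $X'\le\frac67G'$, and hence (5.3). If (A) fails, then $X'=w_0'$. We may therefore assume this equality throughout.

Next, suppose that (3.1) and (3.2) hold for $W_\nu$, with $L\ge p_1+\cdots+p_\nu$ and $|E|\le d$. Put $\delta_d=\max\{d/2,d-1\}$. The runs of consecutive elements of $E$ starting at $0$ and at $i\ge1$ are either disjoint or satisfy $e_i=e_0-i$. Thus, $e_0+e_i\le\max\{d,2d-i\}$. It follows that

$$e_1\le2\delta_d,\qquad e_0+e_i\le2\delta_d\quad(i\ge2),\qquad e_0+e_1\le3\delta_d.$$

Consequently, (5.3) also follows from

$$L+\delta_dp\le G'.\tag{B}$$

The same criterion applies with $d=0$ in the situation of Lemma 4.2(a).

**2. The last value query.** In Steps 2–6, suppose that the last value query before $\nu$ has index $k+1$, that $k\ge2$, and that one of the first $k$ queries is also a value query. The other records are treated in Step 7.

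Write $\nu=k+1+j$, with $j\ge1$. We measure all depths and weights in units of $G_k$. The state $(x,y,z)$ at index $k$ is then admissible, and $G'=2(7/4)^j$. Let $p\le x$ be the depth of query $k+1$, and let $q_1,\ldots,q_j$ be the depths of the subsequent queries. Put

$$\pi=X_{k-1}\le\tfrac{32}{49},\qquad \beta=p_1+\cdots+p_k\le z.$$

The first $k$ depths are at most $\pi$. The right-hand side of (A) equals $21/4$ for $j=2$ and is at least $2+16j/7$ for $j\ge3$.

For $j=1$, two applications of (5.1) give $X',w_1',Z'\le x+y+z$. In this case, we have a third sufficient condition:

$$w_0'\le2x+z.\tag{C}$$

Indeed, (5.2) then gives $Y'\le7$, $X'+Z'\le7$, and $X'+Y'\le7+\frac{22}7<\frac{21}2$.

**3. All the new depths exceed $\pi$.** Apply Lemma 3.5(b) to the complete frame of $W_k$, truncated at $N=2(n-k)+2$, with $\lambda=z$. This covers all weights in the state at index $\nu$. With $d=\#\{l:q_l=p\}$, we obtain

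$$w_0'\le z+(j+1+e_0)x,\qquad L\le z+p+\sum_lq_l,\qquad |E|\le d.\tag{5.4}$$

If $j\ge3$, then $w_0'\le z+(2j+1)x\le2+16j/7$, and (A) holds.

Let $j=1$. If $e_0=0$, then (C) holds. Otherwise, $E=\{0\}$ and $q_1=p$. By (3.2), $Z'\le2x+z$ and $Y'\le2(2x+z)$. Together with $X'\le x+y+z$ and (5.2), these inequalities give (5.3).

Let $j=2$. If $e_0=0$, then $w_0'\le30/7$, and (A) holds. If $d=2$, then $L+p\le z+4x\le38/7<49/8$, and (B) holds.

There remains the case $j=2$, $d=1$, $E=\{0\}$. Let $q$ be the derivative depth different from $p$. We claim that $q\le22/7$. This is clear if $q<p$ or $q=q_1$, since $q_1\le X_{\nu-2}\le2$. Otherwise, $q=q_2>p$. Then $\omega=s\,\omega_1$, where $\omega_1$ is the polynomial associated with index $\nu-1$. The moment of index one of $\omega_1$ vanishes. At most one of its moments vanishes, so its moment of index zero does not. Applying (5.4) at index $\nu-1$ gives

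$$q\le X_{\nu-1}\le\max\{2,z+2x\}\le\tfrac{22}7.$$

We conclude that $X'\le z+4x\le38/7$ and $w_1',Z'\le L\le44/7$. Since $82/7<49/4$ and $120/7<147/8$, this proves (5.3).

**4. Preparation for the other placements.** In Steps 4–6, at least one of $p,q_1,\ldots,q_j$ is at most $\pi$.

Let $\ell$ be the largest index in $\{2,\ldots,k\}$ that equals $2$ or belongs to a value query. Define

$$J=k-\ell,\qquad \rho=X_{\ell-1}\le\pi,\qquad H=\tfrac12G_\ell=\tfrac12\bigl(\tfrac47\bigr)^J.$$

The first $\ell$ queries have depth at most $\rho$, and the next $J$ are derivative queries.

There is an admissible triple $(\hat x,\hat y,\hat z)$ with two properties: the state at index $\ell-1$ is at most $H(\hat x,\hat y,\hat z)$, and the derivative depths among the first $\ell$ queries have sum at most $H\hat z$. If query $\ell$ is a value query, this follows from the induction hypothesis. Otherwise, $\ell=2$, query one is a value query, and $H$ is the original unit. We then take $(1,2,1)$.

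If $p>\rho$, let $d$ be the number of derivative queries of depth $p$ among the first $\nu$, and let $d_0$ be their number among the first $k$. If $p\le\rho$, put $d=d_0=0$. Let $C$ be the sum of those derivative depths among the first $k$ queries that do not exceed $\rho$. By admissibility and (5.2), $\hat z+m\hat x\le\frac87(\frac74)^m$ for every integer $m\ge0$. Hence

$$C\le H\bigl(\hat z+(J-d_0)\hat x\bigr)\le\bigl(\tfrac47\bigr)^{d_0+1},\qquad \rho\le H\hat x\le\bigl(\tfrac47\bigr)^{J+1}.\tag{5.5}$$

Write $\tilde q_l=2q_l$ if $q_l\le\rho$, and $\tilde q_l=q_l$ otherwise. Lemma 4.2 at depth $\rho$ allows us to use (B) with this $d$ and with

$$L=\beta+C+p+\sum_l\tilde q_l.\tag{5.6}$$

**5. At least two new derivative queries.** Let $j\ge2$, and suppose first that $p\le\pi$. Lemma 4.2(a), applied at depth $\pi$, gives

$$w_0'\le2z+(2j+1)\pi\le2+\tfrac{16}7j.$$

This proves (A) for $j\ge3$. If $j=2$ and some $q_l>\pi$, the same lemma gives $w_0'\le2z+4\pi\le240/49<21/4$. If $j=2$ and both depths are at most $\pi$, it gives (B) with $d=0$, because $2z+5\pi\le272/49<49/8$.

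Now suppose that $p>\pi$. Then $d_0=0$. Some $q_l$ is at most $\pi$, so $d\le j-1$. Apply Lemma 4.2(b) at depth $\rho$. Apart from the term $e_0p$, each new derivative contributes at most $\max\{2\rho,p\}\le8/7$ to (3.1). Since $\beta+p+C\le18/7$, we obtain

$$w_0'\le\tfrac{18}7+\tfrac87(j+d).$$

This proves (A) when $j\ge3$, and also when $j=2$ and $d=0$. If $j=2$ and $d=1$, both numbers $\tilde q_l$ are at most $8/7$. Thus, $L+p/2\le38/7$, and (B) holds.

**6. One new derivative query.** Let $j=1$, and write $q=q_1$. If $q>x$, apply Lemma 3.5(a) to the complete frame of $W_{k+1}$, whose depth is $x$. It gives

$$w_0'\le w_{k+1,1}+x\le2x+z,$$

which is (C). We may therefore assume that $p,q\le x$ and $\min\{p,q\}\le\pi$. We verify (B) using (5.6), with $G'=7/2$.

If $J=0$, then $\rho=\pi$, $d=0$, and $p+\tilde q\le x+2\rho$. By (5.1), $\beta\le H(\hat x+\hat z)$ and $x\le H\hat y$. Also, $C\le H\hat z$. Therefore,

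$$L\le H(3\hat x+\hat y+2\hat z)\le7H=\tfrac72.$$

Let $J\ge1$, so that $2\rho\le32/49$. If $d_0\ge1$, the earliest query counted by $d_0$ has index at most $k-d_0+1$. Hence

$$p\le X_{k-d_0}\le\tfrac87\bigl(\tfrac47\bigr)^{d_0}.$$

We also have $\beta+\tilde q\le2$, because either $\tilde q=q\le x$ or $\tilde q\le32/49$. Using (5.5), we distinguish four cases.

- If $d=0$, then $p+\tilde q\le x+32/49$, and
$$L\le2+\tfrac47+\tfrac{32}{49}=\tfrac{158}{49}.$$
- If $d=1$ and $d_0=0$, then $p=q\le\pi$, and
$$L+\tfrac12p\le\tfrac87+\tfrac47+\tfrac52\cdot\tfrac{32}{49}=\tfrac{164}{49}.$$
- If $d_0\ge1$ and $q=p$, then $\delta_d=d_0$, and
$$L+\delta_dp\le\tfrac87+\bigl(\tfrac47\bigr)^{d_0}\Bigl(\tfrac47+\tfrac87(2+d_0)\Bigr)\le\tfrac{168}{49}.$$
- If $d_0\ge1$ and $q\ne p$, then $d=d_0$, and
$$L+\delta_dp\le2+\bigl(\tfrac47\bigr)^{d_0}\Bigl(\tfrac47+\tfrac87\max\{\tfrac32,d_0\}\Bigr)\le\tfrac{162}{49}.$$

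The last two expressions are largest at $d_0=1$. All four bounds are less than $7/2$.

**7. Initial records.** We return to the original unit. If no value query of positive depth has occurred, Lemma 4.2(a) with $\rho=0$ gives $w_0'=0$, and (A) holds. In particular, $X$ remains equal to one until the first value query.

Suppose that there is exactly one value query, of positive depth $p$. Both this query and the first derivative query have depth at most one. If $\nu=2$, the assertion follows from the bound $(2,4,2)$ and $G_2=2$.

If $\nu\ge3$, let $q_1,\ldots,q_j$ be the depths of the derivative queries other than the first, so that $j=\nu-2$ and $G'=2(7/4)^j$. Apply Lemma 4.2(b) with $\rho=0$. One of the first value node and the first derivative node is $\zeta_1$, which is real. If these two nodes have the same depth, then $\zeta_1=\alpha_0$ and $p=1$. By Proposition 4.1(c), the corresponding root of $\omega$ is then $1$ or transcendental. In all cases, Lemma 3.4 gives $|E|\le\#\{l:q_l=p\}$.

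Thus, (5.4) holds with $(x,y,z)=(1,2,1)$, the contribution of the first derivative being absorbed in $z$. For $j=2$, it holds at index $\nu-1$ as well. The other bounds used in Step 3 are $X',w_1',Z'\le4$ for $j=1$ and $q_1\le X_{\nu-2}\le2$ for $j=2$. They follow from (5.1), so that step proves (5.3).

Finally, suppose that the record consists of two value queries followed by $j$ derivative queries. Then $G'=4(7/4)^{j-1}$. For $j=1$, the bound $(4,8,4)$ suffices. For $j\ge2$, Lemma 4.2(a) with $\rho=1$ gives $w_0'\le2+2j\le\frac67G'$. This exhausts the possible records. ∎

**Corollary 5.2 (Barrier for every budget).** *For $a,b\ge0$ with $a+b\ge1$,*

$$M(a,b)\le\frac{32}{49}\,2^a\left(\frac74\right)^b.\tag{5.7}$$

*Proof.* If $n\ge1$, Proposition 5.1 gives $X_n\le\frac87G_n$, which is at most the right-hand side of (5.7). If $n=0$, the same bound holds because $X_0=1$. Apply Proposition 4.3. ∎

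The right-hand sides of (5.7) and (2.1) coincide. This proves the inequality in Theorem 2.3.

## 6. Methods Approaching the Barrier

Let $b\ge2$, $a\ge2b-3$, and $n=a+b$. For $(a,b)=(1,2)$, Jarratt's method [8] has order four. We assume henceforth that $n\ge4$.

### 6.1. Construction

We use the sequence of derivative orders

$$(r_1,\ldots,r_n)=(0,1,\underbrace{1,0,0,\ldots,1,0,0}_{b-2\text{ blocks}},\underbrace{0,\ldots,0}_{a-2b+3},1).$$

It has $a$ zeros and $b$ ones, and $r_{n-1}=0$. Fix a rational $\gamma<1$ close to one. Put $p_1=p_2=1$ and $A_2=2$. For $3\le k<n$, define

$$p_k=\gamma A_{k-1},\qquad A_k=\begin{cases}p_1+\cdots+p_k,&r_k=0,\\ A_{k-1}+p_{k-1},&r_k=1.\end{cases}$$

At $\gamma=1$, a block $(1,0,0)$ starting from $A_k=2p_k=A$ produces the successive values $3A/2$, $7A/2$, and $7A$. It restores the relation $A_k=2p_k$, and each subsequent value query doubles $A_k$. Therefore,

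$$\lim_{\gamma\to1}2A_{n-1}=\lim_{\gamma\to1}(A_{n-1}+2p_{n-1})=2^{a-2b+5}\,7^{b-2}.\tag{6.1}$$

This is the right-hand side of (2.1). We take $\gamma$ so close to one that $1<p_3<\cdots<p_{n-1}$.

The method begins with $\zeta_1=\zeta_2=x_0$. After $k\ge2$ queries, consider the polynomials of degree at most $2n$ reproducing the responses. Let $g_k$ be the one whose coefficients in powers of $t-x_0$ have least Euclidean norm, and let $\xi_k$ be its real zero nearest to $x_0$. The next nodes are

$$\zeta_k=\xi_{k-1}+|f(x_0)|^{p_k},\qquad 3\le k<n.$$

For the last query, choose a nonzero polynomial $\phi$ of degree at most $n$ such that

$$\phi^{(r_l)}(\zeta_l)=0\quad(l<n),\qquad \phi(\xi_{n-1})=0.$$

By Rolle's theorem, $\phi'$ has a zero between $\zeta_{n-1}$ and $\xi_{n-1}$. Take it as $\zeta_n$. The output is $\xi_n$.

### 6.2. Order of the Construction

**Lemma 6.1 (Separated scales).** *Let $k<n$, with $k=2$, or with $k\ge3$ and $r_k=0$. Suppose that $\zeta_1=\zeta_2$ and $v(\zeta_l-\alpha)=p_l$ for $l\le k$. Let $h\in K[t]$ be nonzero and satisfy $h^{(r_l)}(\zeta_l)=0$ for $l\le k$. Let $m$ be the degree of its reduction at depth $p_k$. Put $m_0=2$ if $k=2$, and $m_0=1$ otherwise. Then $m\ge m_0$, and*

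$$\deg h\ge k+m-m_0,\qquad v_{p_k}(h)\ge v_0(h)+A_k+(m-m_0)p_k.$$

*Equality in the first inequality implies equality in the second.*

*Proof.* Let $q<q'$, and suppose that the reduction at depth $q'$ has degree $m'$. Comparison of coefficients shows that the reduction at depth $q$ is divisible by $s^{m'}$, and that

$$v_{q'}(h)\ge v_q(h)+m'(q'-q).\tag{6.2}$$

Equality holds if that reduction vanishes at zero to order exactly $m'$.

At depth $p_k$, the reduction has a nonzero root of multiplicity at least $m_0$. At each depth $p_l$ with $3\le l<k$, it vanishes at zero and has a nonzero root or critical point. Its degree therefore exceeds its order of vanishing at zero. At depth one, it has a nonzero double root, so the excess is at least two.

Adding these increases gives the degree bound. Adding (6.2) over consecutive members of $0<1<p_3<\cdots<p_k$ gives the valuation bound. If the degree bound is an equality, every increase is minimal, and every application of (6.2) is an equality. ∎

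**Proposition 6.2 (Order of the method).** *The preceding method has order at least $\min\{2A_{n-1},A_{n-1}+2p_{n-1}\}$.*

*Proof.* **1. Reduction to polynomials.** Fix $f\in\mathcal D$ with zero $\alpha$. If the assertion failed, there would be starting points tending to $\alpha$ along which either the method is undefined or the error quotient tends to infinity. Regard this sequence as $x_0\in K$, and take $\varepsilon=|x_0-\alpha|$. It suffices to show that the method is defined over $K$ and satisfies the stated valuation bound.

Suppose that the first $k$ nodes are infinitely close to $\alpha$. The Hermite polynomial $P$ matching $f,f'$ at these nodes and $f$ at $\alpha$ has degree at most $2n$. It is integral, since divided differences of $f$ of bounded order are bounded near $\alpha$. By minimality, $g_k$ is integral as well. Thus, $h=g_k-P$ is integral and satisfies the first $k$ homogeneous conditions. Since $g_k(x_0)$ is infinitesimal and $g_k'(x_0)=f'(x_0)$ is a unit, $\xi_k$ exists and

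$$v(\xi_k-\alpha)=v(g_k(\alpha))=v(h(\alpha)).$$

The estimates below are immediate if $h=0$.

**2. The first $n-1$ queries.** We prove inductively that $v(\zeta_k-\alpha)=p_k$ and $v(\xi_k-\alpha)\ge A_k$. For $k\ge3$, the first equality follows from $p_k<A_{k-1}$ and $v(f(x_0))=1$. If $k=2$ or $r_k=0$, the second assertion follows from Lemma 6.1.

If $k\ge3$ and $r_k=1$, consider the reduction of $h$ at depth $p_{k-1}$. It has a critical point at zero and a nonzero root of multiplicity at least $m_0$, where $m_0$ refers to index $k-1$. Its degree is therefore at least $m_0+1$. Lemma 6.1 gives $v(h(\alpha))\ge A_{k-1}+p_{k-1}=A_k$.

**3. The last query.** This step adapts the midpoint cancellation underlying the methods of [8, 1]. Write $A=A_{n-1}$, $p=p_{n-1}<A$, and $\xi=\xi_{n-1}$. Scale the disc of depth $p$ so that $\zeta_{n-1}$ corresponds to $s=1$, and normalize $v_0(\phi)=0$.

The reduction of $\phi$ vanishes at $0$ and $1$. Since $\deg\phi\le n$, Lemma 6.1 shows that this reduction is a multiple of $s(s-1)$ and that $v_p(\phi)=A+p$. Hence $\zeta_n$ has scaled residue $1/2$, and

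$$v(\phi'(\xi))=A,\qquad v(\phi(\alpha))\ge A+v(\xi-\alpha)\ge2A.$$

Let $h$ be the polynomial of Step 1 for $k=n$. Its reduction has a root at $1$ and a critical point at $1/2$, so its degree is at least two. By Lemma 6.1, $v_p(h)\ge A+p$. Consequently, $c=h'(\xi)/\phi'(\xi)$ belongs to $\mathcal O$.

Unless $h-c\phi$ is zero, its reduction has a root at $1$ and critical points at $0$ and $1/2$. Its degree is then at least three, so $v_p(h-c\phi)\ge A+2p$. We conclude that $v(h(\alpha))\ge\min\{2A,A+2p\}$. ∎

Letting $\gamma\to1$ and using (6.1) completes the proof of Theorem 2.3.

## 7. Efficiency with Unequal Costs

### 7.1. The Threshold Cost of a Derivative

Assign cost $1$ to a value query and cost $\theta>0$ to a derivative query. The supremum of the efficiency indices of the methods in Definition 2.1 is

$$I(\theta)=\sup_{a\ge1,\ b\ge0}M(a,b)^{1/(a+\theta b)}.$$

**Theorem 7.1 (Efficiency threshold).** *Let $\theta_*=\log_2(7/4)$. If $\theta\ge\theta_*$, then $I(\theta)=2$. If $0<\theta<\theta_*$, then*

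$$I(\theta)\ge7^{1/(2+\theta)}>2.$$

*Proof.* For $\theta\ge\theta_*$, inequality (5.7) gives $M(a,b)\le2^{a+\theta b}$. On the other hand, $M(a,2)=2^{a+1}$, and letting $a\to\infty$ gives $I(\theta)\ge2$.

For every $\theta$, we may use $M(2b-3,b)=4\cdot7^{b-2}$, with cost $(2+\theta)b-3$. Letting $b\to\infty$ gives $I(\theta)\ge7^{1/(2+\theta)}$. This number exceeds $2$ exactly when $\theta<\theta_*$. ∎

The derivative-free methods of [9] have efficiency indices tending to $2$. Thus, access to a derivative costing $85\%$ of a function value does not improve the supremum, whereas access to one costing $80\%$ does.

### 7.2. Budgets Dominated by Derivatives

**Proposition 7.2 (Many derivative queries).** *For $b\ge a\ge1$,*

$$2\lfloor b/a\rfloor\le M(a,b)^{1/a}\le2+4b/a.$$

*Proof.* **1. Lower bound.** For every $m\ge1$, Brent [1] constructed a method of order $2m$ using one value of $f$ and $m$ values of $f'$. Compose $a$ copies with $m=\lfloor b/a\rfloor$, stopping if a function value is zero.

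**2. Upper bound.** Consider an unfavorable execution with $a'\le a$ value queries. If $a'=0$, then $X_n=1$. Otherwise, let $j_0$ be the number of derivative queries before the first value query, and let $j_i$ be the number immediately following the $i$-th. Let $\Sigma_i$ be the sum of $(1+r_l)p_l$ over the queries preceding the $i$-th value query. Define

$$U_1=1,\qquad U_{i+1}=\Sigma_i+(2j_i+1)U_i.$$

By induction and Lemma 4.2(a) with $\rho=U_i$, we have $X_k\le U_{i+1}$ as long as at most $i$ value queries have been made. Moreover, $\Sigma_1\le2j_0$ and

$$\Sigma_{i+1}\le\Sigma_i+U_i+2j_iU_{i+1}\le(2j_i+1)U_{i+1}.$$

Hence $U_{i+1}\le2(j_{i-1}+j_i+1)U_i$. The inequality between arithmetic and geometric means gives

$$X_n\le(2+4b/a')^{a'}\le(2+4b/a)^a.$$

Proposition 4.3 completes the proof. ∎

### 7.3. Scope of the Results

The results concern deterministic methods, exact real queries to $f$ and $f'$, and the local order of Definition 2.2. We make no assertion about queries to higher derivatives or about the cost of internal arithmetic.

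The equality in Theorem 2.3 concerns a supremum. The methods of Section 6 approach the stated order, and we do not claim that one of them attains it. We have not determined $M(a,b)$ exactly for $a<2b-3$, nor the value of $I(\theta)$ below the threshold.

## 8. Conclusions

For deterministic memoryless methods using $f$ and $f'$, we have proved that each derivative query after the second lowers the Kung–Traub bound by a factor $7/8$. The proof allows arbitrary rules and requires no pairing of the nodes. When $a\ge2b-3$, methods that follow each intermediate derivative query by two value queries approach the resulting bound.

Consequently, first derivatives raise the supremum of the efficiency indices above $2$ precisely when their relative cost is less than $\log_2(7/4)$. The counts by derivative order thus determine restrictions on convergence that the total number of evaluations does not reveal.
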